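# Centering under anisotropy: How one bias parameter changes the scaling law of quadratic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws for quadratic networks are usually proved for centered predictions. On anisotropic data, centering has been left to a trained bias that moves fast enough to drop out of the analysis. We ask what the speed of this one parameter does to the scaling law. For wide networks trained by population gradient flow on power-law Gaussian data, we determine the excess risk up to constant factors, uniformly in the bias speed and the initialization scale, over polynomially long times. The bias moves the exponent in both directions. For slowly decaying spectra, every fixed bias speed, however large, eventually gives a strictly worse exponent than the centered theory predicts, and we find the exact leading constant. For summable spectra and initialization of constant scale, a polynomially slow bias gives a strictly better exponent than any fast one. The finite-width analysis rests on a log-determinant identity that bounds the total delay that the features cause one another.

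## 1 Introduction

The loss of a neural network often decays as a power of training time [KMH+20]. Solvable models trace the exponent back to the spectra of the data and the target, both for linear regression [PPXP24] and for shallow networks that learn features [RNWL25, BEVW25]. Erdogdu, Tong, Vural and Yu [ETVY26] recently treated quadratic networks with anisotropic inputs:

$$y=\sum_{j=1}^r\lambda_j\big(\langle\theta_j,x\rangle^2-\langle\theta_j,\Sigma\theta_j\rangle\big)+\xi,\qquad x\sim\mathcal N(0,\Sigma).\tag{1.1}$$

Here $\xi$ is independent zero-mean noise, $\lambda_j=j^{-\alpha}$, and $\theta_j$ is the eigenvector of $\Sigma$ with eigenvalue $\sigma_j=j^{-\beta}$. They obtain the time exponent $(2\alpha+2\beta-1)/(\alpha+2\beta)$.

The labels have mean zero, while a sum of squared neurons does not. On isotropic data one can subtract the mean analytically. Under anisotropy the mean depends on $\Sigma$, so [ETVY26] train an output bias at relative speed $1/\delta$. They send $\delta$ to zero and reduce to the centered dynamics. However, each new feature raises the mean of the output, so the bias has to keep moving throughout training. This leads to our first question.

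> **Q1:** Does the scaling law survive when the bias moves at a finite speed?

A lagging bias also acts on the weights: a positive output mean pushes all of them toward zero. This slows the useful directions, but it also erases the initialization in the others.

> **Q2:** Is a faster bias always better?

### 1.1 Our Contributions

In general, the answer to both questions is no. Write

$$\gamma=\alpha+\beta,\qquad \nu=\alpha+2\beta,\qquad s=2\gamma-1,\qquad g=\max\{1,\gamma\},$$

so that the exponent of [ETVY26] is $s/\nu$.

| Initialization | Spectrum | Bias | Time exponent | Result |
|---|---|---|---|---|
| Standard | $\nu\ge1$ | fixed $\delta$ | $s/\nu$ | Corollary 1 |
| Standard | $\nu<1$ | fixed $\delta$ | $s$ | Corollary 1, Theorem 2 |
| Constant scale | $\beta>1$ | any $\delta\le\sqrt t$ | $1-\frac1{2\beta}$ | Corollary 2 |
| Constant scale | $\beta>1$ | optimal $\delta$ | $\big(\frac{\beta}{2\beta-1}+\frac{\gamma}{2\gamma-1}\big)^{-1}$ | Corollary 2 |

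*Table 1: Decay exponents of the excess risk, for $\gamma\ne1$. The second row is strictly below $s/\nu$. The fourth row is strictly above the third.*

1. We prove a speed limit. For $\gamma<1$, a network of any width does no better at time $t$ than fitting $O(1+t/\delta)$ features. A weaker form holds without spectral alignment and for squared ReLU networks (Section 3.1).
2. We give matching upper and lower bounds on the risk for every $\delta>0$ and every initialization variance up to $1/\operatorname{tr}\Sigma$. They identify the transition at $\alpha+2\beta=1$ and the optimal bias speed (Section 3.2).
3. In the bias-limited regime we compute the exact leading constant. It depends on the two spectra only through $\alpha+\beta$ (Section 4).

### 1.2 Additional related works

**Quadratic networks.** The isotropic dynamics with analytic centering are studied in [BEVW25, MBB26], and width-dependent laws for regularized empirical risk minimization in [GTX+26]. Power-law covariance with a single neuron is treated in [BLMI25]. The slow decay of unneeded directions in overparameterized matrix sensing [XDD24] is the mechanism behind the third row of Table 1.

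**Biases and time scales.** Gissin, Shalev-Shwartz and Daniely [GSD19] added a global bias to a quadratic network. They argued, with experiments on a low-rank target, that it equilibrates quickly and restores the centered dynamics. Our results locate where this picture fails as the number of features grows. Fast second layers are studied in [BMZ24, GM26], and [GM26] shows that components learned early continue to constrain the later dynamics.

**Comparison with [ETVY26].** Their formal gradient-flow theorem assumes $\delta\ll\log^{-5}d$, covers times up to $\log^2d$, and carries an additive $o_d(1)$ error. Ours allows every $\delta$, covers times polynomial in the student and teacher widths, and has no additive error. The two results are consistent, since their additive error absorbs the effects found here. Unlike them, we do not analyze online SGD.

## 2 Background and Problem Setting

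**Notation.** Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(\alpha,\beta)$ unless stated otherwise. We write $[n]=\{1,\dots,n\}$.

### 2.1 Student-teacher Setting

**Teacher Network.** We use (1.1) in the eigenbasis of $\Sigma$, omitting the constant that normalizes the labels.

**Assumption 1 (Aligned power laws).** *We have $\Sigma=\operatorname{diag}(\sigma_j)_{j\le d}$ with $\sigma_j=j^{-\beta}$. For $j\le r\le d$, $\theta_j=e_j$ and $\lambda_j=j^{-\alpha}$. The exponents satisfy $\alpha,\beta>0$ and $\gamma>1/2$.*

The whitened teacher is $T=\Sigma^{1/2}(\sum_j\lambda_j\theta_j\theta_j^\top)\Sigma^{1/2}=\operatorname{diag}(\tau_j)$. Here $\tau_j=j^{-\gamma}$ for $j\le r$ and $\tau_j=0$ otherwise.

**Student Network.** The student has width $m$ and output $\hat y=\frac1m\sum_{i\le m}\langle w_i,x\rangle^2-b$. Collect the weights in $W\in\mathbb R^{d\times m}$ and put

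$$V=\Sigma^{1/2}W/\sqrt m,\qquad M=VV^\top,\qquad p=\tfrac12(\operatorname{tr}M-b).$$

The excess risk is

$$R=\tfrac12\mathbb E(y-\hat y)^2-\tfrac12\mathbb E\xi^2=\|T-M\|_F^2+2p^2.$$

We train by $\dot W=-\frac m8\nabla_WR$ and $\dot b=-\frac1{2\delta}\partial_bR$, that is,

$$\dot V=\tfrac12\Sigma(T-M-pI)V,\qquad \dot b=p/\delta,\qquad b(0)=0.\tag{GF}$$

This is the flow of [ETVY26] with $t$ and $\delta$ rescaled by constants, started from zero bias as in their Appendix D. The entries of $W_0$ are independent $\mathcal N(0,\epsilon)$ with $0<\epsilon\le1/\operatorname{tr}\Sigma$. Their standard initialization is $\epsilon=1/d$. Their rescaled initialization is $\epsilon=1/(\operatorname{tr}\Sigma\cdot\operatorname{polylog}d)$.

## 3 Main Result: Risk characterization at every bias speed

### 3.1 Warm-up: A speed limit

The mismatch $p$ enters (GF) as a weight decay, preconditioned by $\Sigma$. Its total amount is known exactly:

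$$\int_0^tp(u)\,du=\delta\,b(t).\tag{3.1}$$

Feature $k$ can therefore exceed its initial size only when $\tau_kt>\delta b(t)$. A network that fits the first $k$ features needs $b\gtrsim k\tau_k$. Together these suggest $k\lesssim t/\delta$.

**Proposition 1.** *Let $1/2<\gamma<1$ and let $T$ be as above. Allow any diagonal $0\prec\Sigma\preceq I$, any width, and any initialization with $\operatorname{tr}M_0\le2$. Put $N=\lceil\max\{8^{1/(1-\gamma)},2t/\delta\}\rceil$. If $2N\le r$, then $R(t)\ge N^{-s}/16$.*

**Remark 1.** In discrete time, shrinking $\delta$ does not remove the limit. Proposition 1 also holds for $n$ simultaneous Euler steps of (GF), with $t=\eta n$, provided the step $\eta$ is below a constant and the risk never exceeds its initial value. The bias update on its own is unstable if $\eta>4\delta$. For every $\delta\ge\eta/4$, the bound gives $R\gtrsim n^{-s}$ as long as $r\ge Cn$.

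The obstruction does not depend on alignment, and it persists for the squared ReLU activation.

**Proposition 2.** *Let $\Sigma$, the teacher directions, the width and $W_0$ be arbitrary, and let the nonzero eigenvalues of $T$ be $(j^{-\gamma})_{j\le r}$ with $1/2<\gamma<1$. Let the centered teacher and the student both use the activation $z^2$, or both use $2z_+^2$. For any $A,\delta>0$ and $q>s$ there are $t_0,r_0$, depending only on $(\gamma,A,\delta,q)$, such that if $r\ge r_0$, gradient flow has $R(u)>A(1+u)^{-q}$ for some $u\le t_0$.*

### 3.2 The full law and the optimal bias speed

Define the emergence times and the feature count by

$$L_j=\log(e+j^{-\alpha}/\epsilon),\qquad t_j=j^\nu L_j+\delta j^g,\qquad k(t)=\min\{j\ge1:t_j\ge t\}.$$

The first part of $t_j$ is the time needed to grow from the initialization. The second is the time needed to overcome (3.1). The contribution of the surviving initialization is

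$$\mathcal E(t)=\epsilon^2\big(1+\delta+\sqrt{\epsilon t}\big)^{-(2-1/\beta)}\ \text{ if }\beta\ge1,\qquad \mathcal E(t)=0\ \text{ if }\beta<1.$$

**Theorem 1.** *Suppose Assumption 1 holds with $\gamma\ne1$, and let $h=\min\{m,r\}$. There are $c,h_0>0$, depending only on $(\alpha,\beta)$, such that for $h\ge h_0$ the following holds with probability at least $1-6h^{-1/2}$. Simultaneously for all $\delta>0$ and $0\le t\le h^c$,*

$$R(t)\asymp k(t)^{-s}+\mathcal E(t).$$

The constants do not depend on $\delta$, $\epsilon$, $t$, $d$, $r$ or $m$. The next two corollaries hold on the same event and time interval. The first answers Q1.

**Corollary 1 (Small initialization).** *If $\epsilon\le1/d$ or $\beta<1$, then with $L=\log(1/\epsilon)$,*

$$R(t)\asymp\min\big\{1,\ (L/t)^{s/\nu}+(\delta/t)^{s/g}\big\}.$$

For $\nu\ge1$, the centered law thus holds for every $\delta\lesssim L$, and no separation of time scales is needed. For $\nu<1$ and $\delta\lesssim L$, it holds only until

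$$t_*=(L/\delta^\nu)^{1/(1-\nu)},$$

after which the exponent drops from $s/\nu$ to $s$. With $\epsilon=1/d$ and the choice $\delta=\log^{-6}d$ of [ETVY26], the time $t_*$ is only polylogarithmic in $d$.

The second corollary answers Q2.

**Corollary 2 (Initialization of constant scale).** *Let $\beta>1$, fix $\epsilon$, and allow constants to depend on it. For $t\ge1$,*

$$R(t)\asymp\min\big\{1,\ (\delta/t)^{2-1/\gamma}+(\delta+\sqrt t)^{-(2-1/\beta)}\big\}.$$

*In particular, $R(t)\asymp t^{-(1-1/(2\beta))}$ for every $\delta\le\sqrt t$, whereas*

$$\inf_{\delta>0}R(t)\asymp t^{-q_*},\qquad q_*=\Big(\frac{\beta}{2\beta-1}+\frac{\gamma}{2\gamma-1}\Big)^{-1}>1-\frac1{2\beta}.$$

*The optimal order is attained at $\delta_*=t^{q_*\beta/(2\beta-1)}\gg\sqrt t$.*

**Remark 2.**

- For the rescaled initialization of [ETVY26], Theorem 1 gives the same formulas up to powers of $\log d$.
- The optimal bias learning rate decreases polynomially with the training horizon. As $\beta\downarrow1$ and $\alpha\to\infty$, tuning it raises the exponent from $1/2$ to $2/3$.
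- Both exponents are below $s/\nu$. A slow bias recovers only part of what a large initialization loses.

## 4 Bias-limited Regime

Beyond the crossover time $t_*$, the risk has an exact asymptotic form.

**Theorem 2.** *Let $\nu<1$. Take a sequence of problems as in Theorem 1 with $h\to\infty$, $\delta$ bounded above, $t\le h^c/2$ and $t/t_*\to\infty$. Then, with probability tending to one,*

$$R(t)=(1+o(1))\Big((1-\gamma)^2+\frac1{2\gamma-1}\Big)\Big(\frac{x_*t}{\delta}\Big)^{-(2\gamma-1)},\qquad x_*=\frac{1-\gamma}{\gamma(2-\gamma)}.$$

**Remark 3.** In the scaling limit, features emerge at the constant rate $x_*/\delta$. The term $1/(2\gamma-1)$ comes from features that have not emerged. The term $(1-\gamma)^2$ comes from those that have, which the lagging bias holds below their targets. The initialization scale has disappeared, and so has the covariance once $T$ is given.

## 5 Overview of Proof Techniques

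Put $\ell_j=M_{jj}$ and $c_j=\ell_j^{-1}\sum_{i\ne j}M_{ij}^2\ge0$. At every width,

$$\dot\ell_j=\sigma_j\ell_j(\tau_j-p-\ell_j-c_j).\tag{5.1}$$

Correlations between rows of $V$ therefore enter the growth of feature $j$ only through the *delay* $\Delta_j(t)=\sigma_j\int_0^tc_j$.

**A sum rule for the delays.** A direct Grönwall comparison with the diagonal flow would lose a factor exponential in time. We use an identity instead. Suppose first that $m\ge d$, and let $Q_{ij}=M_{ij}/\sqrt{\ell_i\ell_j}$. Liouville's formula for $\det M$, combined with (5.1), gives

$$\sum_j\Delta_j(t)-\log\det Q_t=-\log\det Q_0.$$

Since $\det Q_t\le1$, the initial correlations bound the total delay for all time, whatever the bias does. Appendix B gives a version for general $d$.

**Entropy inequality with restarts.** Without the $c_j$, equation (5.1) is an entropic mirror flow, as for diagonal linear networks [WGL+20, Chi22]. We apply the usual Bregman argument to the finite-width flow and to the bias together. The off-diagonal risk appears with the correct sign, and the only error comes from the delays. This suffices for $\gamma<1$. For $\gamma>1$, we restart the argument at times preceded by little bias growth.

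**Scaling limit.** For Theorem 2 we pass to the time integrals of the $\ell_j$, a device used for diagonal networks in [Ber23]. Their limits are running maxima determined by the rescaled bias, which then satisfies a closed scalar equation. Proposition 2 adapts the path-length argument of [WE20].

## 6 Conclusion

The learning rate of one scalar parameter can determine the scaling exponent of a quadratic network. The bias limits how fast features emerge, and it also controls how much of the initialization survives. Theorem 1 quantifies both effects.

**Limitations and future work.** (i) The horizon exponent $c$ is small and unoptimized, so the theorem does not reach times at which width limits the risk. (ii) The upper bounds concern population gradient flow with an aligned teacher. (iii) The boundary case $\gamma=1$ is excluded. (iv) The bias starts at zero. Other starting values shift (3.1) and could remove the benefit in Corollary 2.

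## A Preliminaries for Proofs

### A.1 Basic identities

Let $v_j\in\mathbb R^m$ be row $j$ of $V$. Put $K=V^\top V$, $a_j=\sigma_j\tau_j$ and $S_N=\sum_{j\le N}\tau_j$. Then

$$\dot v_j=\tfrac12\sigma_j(\tau_j-p-K)v_j,$$

which gives (5.1). A row is either always zero or never zero, and under Gaussian initialization no row is zero.

Gradient flow satisfies $-\dot R\ge2\delta\dot b^2$. Hence, if $\operatorname{tr}M_0\le2$, the quantities $R$, $|p|$, $\|K\|_F=\|M\|_F$ and $\ell_j+c_j\le\|K\|_2$ are at most $C$ for all time. Since $2\delta\dot b=\operatorname{tr}M-b$, we also have $b\ge0$.

Put $\phi_j(t)=\sigma_j(\tau_jt-\delta b(t))-\Delta_j(t)$. By (3.1) and (5.1), $\dot\ell_j=\ell_j(\dot\phi_j-\sigma_j\ell_j)$. Solving this equation gives

$$\frac1{\ell_j(t)}=\frac{e^{-\phi_j(t)}}{\ell_j(0)}+\sigma_j\int_0^te^{\phi_j(u)-\phi_j(t)}du,\tag{A.1}$$

$$\ell_j(t)\le\ell_j(0)\,e^{\sigma_j(\tau_jt-\delta b(t))},\tag{A.2}$$

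$$\exp\Big(\sigma_j\int_0^t\ell_j\Big)=1+\sigma_j\ell_j(0)\int_0^te^{\phi_j}.\tag{A.3}$$

For $N\le r$, Cauchy–Schwarz gives $b=\operatorname{tr}M-2p\ge S_N-\sqrt{(N+2)R}$. Since $S_N\ge\max\{1,N^{1-\gamma}\}$,

$$R(t)\le N^{-s}/12\quad\Longrightarrow\quad b(t)\ge\tfrac12N^{g-\gamma}.\tag{A.4}$$

Finally, the inequality $y\log y\ge2(y-e)$ shows that $d\log L_j/d\log j\in[-\alpha/2,0]$. As $\nu>1/2$, it follows that $(j/i)^{1/4}\le t_j/t_i\le(j/i)^{\nu+1}$ for $j\ge i$, and that $t_j\ge\sqrt j$. Thus, for $A\ge1$,

$$k(At)\le2A^4k(t),\qquad k(t)\le1+t^2,\qquad t_{k(t)}\le Ct\ \text{ if }k(t)\ge2.\tag{A.5}$$

### A.2 Proofs for Section 3.1

*Proof of Proposition 1.* We may assume $R(t)\le N^{-s}/12$. Then (A.4) gives $\delta b(t)\ge\tau_Nt$, so (A.2) gives $\ell_j(t)\le\ell_j(0)$ for $j>N$. Therefore

$$\sum_{N<j\le2N}(\tau_j-\ell_j(t))\ge\tfrac12N^{1-\gamma}-2\ge\tfrac14N^{1-\gamma}.$$

Cauchy–Schwarz gives the claim.

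For Remark 1, an Euler step multiplies $v_j$ by $I+\frac12\eta\sigma_j(\tau_j-p-K)$. Under the stated conditions this matrix is positive semidefinite, so its norm is at most $e^{\eta\sigma_j(\tau_j-p)/2}$. Also $\eta\sum_{i<n}p_i=\delta b_n$. Hence (A.2) holds and the same proof applies. ∎

*Proof of Proposition 2.* We have $2z_+^2=z^2+z|z|$, and even and odd functions of $x$ are orthogonal. So for either activation, $R\ge\|T-M\|_F^2+2p^2$. Working in an eigenbasis of $T$, we see that (A.4) still holds.

We may assume $s<q<1$. Suppose $R(u)\le A(1+u)^{-q}$ on $[0,t]$. Apply Cauchy–Schwarz and $2\delta\dot b^2\le-\dot R$ on the intervals $[2^i-1,2^{i+1}-1]$. Summing gives $b(t)\le C'(1+t)^{(1-q)/2}$, where $C'=C'(A,\delta,q)$.

On the other hand, if $r\ge N:=\lfloor((1+t)^q/(12A))^{1/s}\rfloor\ge1$, then (A.4) gives $b(t)\ge\frac12N^{(1-s)/2}$. Since $q(1-s)/s>1-q$, the two bounds are incompatible at a sufficiently large $t=t_0$. Take $r_0$ to be the corresponding $N$. ∎

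## B Finite-width Analysis

Let $n=\lfloor h^{1/8}\rfloor$, $H=h^c$ and $\omega=H^{-20(1+\gamma)}$. We take $c$ small and then $h_0$ large. In particular, $1/n\le\omega$. If $\beta<1$, then also $\epsilon\le d^{\beta-1}\le\omega$. We will often use that $a_jt\le1$ for $j>H^2$ and $t\le H$.

Let $U\in\mathbb R^{n\times m}$ have rows $v_j/|v_j|$ for $j\le n$. Put

$$Q=UU^\top,\qquad \Psi=-\log\det Q,\qquad K_2=\sum_{j>n}v_jv_j^\top.$$

A subscript $1$ denotes restriction to the first $n$ coordinates.

**Lemma 1 (Sum rule).** *While $Q$ is invertible,*

$$\dot\Psi+\sum_{j\le n}\sigma_jc_j=\operatorname{tr}(Q^{-1}\Sigma_1UK_2U^\top).$$

*Proof.* We have $\dot V_1=\frac12\Sigma_1\big((T_1-p-M_1)V_1-V_1K_2\big)$. Hence

$$\tfrac d{dt}\log\det M_1=\operatorname{tr}\big(\Sigma_1(T_1-p-M_1)\big)-\operatorname{tr}(M_1^{-1}\Sigma_1V_1K_2V_1^\top).$$

The row normalization commutes with $\Sigma_1$, so the last trace equals the trace in the statement. Now use $\Psi=\sum_{j\le n}\log\ell_j-\log\det M_1$ and (5.1). ∎

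**Lemma 2.** *With probability at least $1-6h^{-1/2}$, the following hold for all $\delta>0$ and $t,u\le H$:*

1. *$\operatorname{tr}M_0\le2$, and $\epsilon\sigma_j/2\le\ell_j(0)\le2\epsilon\sigma_j$ for $j\le n$;*
2. *$\ell_j(t)\le2\ell_j(u)$ for $j>n$;*
3. *$\sum_{j\le n}\Delta_j(t)+\sum_{i\ne j}M_{ij}(t)^2+\sum_{j>n}\ell_j(t)^2\le\omega$.*

*Proof.* Let $Z$ be the leading $n\times n$ block of $W_0W_0^\top/(\epsilon m)$. Gaussian moment computations give

$$\mathbb E\|Z-I\|_F^2\le\frac{2n^2}m,\qquad \mathbb E\|M_0-\epsilon\Sigma\|_F^2\le\frac2m,\qquad \operatorname{Var}(\operatorname{tr}M_0)\le\frac2m.$$

By Markov's inequality, with the stated probability both Frobenius norms are at most $1/n$ and $\operatorname{tr}M_0\le2$. This proves (1). It also gives

$$\Psi(0)\le\operatorname{tr}(Z-I)-\log\det Z\le n^{-2},$$

$$\|\Sigma_1\|_F\|K_2(0)\|_F\le\epsilon\sqrt{\sigma_n}\operatorname{tr}\Sigma+n^{-1/2}\le\zeta:=n^{-\beta/2}+n^{-1/2}.$$

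For $j>n$ we have $|\frac d{dt}\log\ell_j|\le C\sigma_n$, which proves (2) for small $c$.

Put $K'=\sum_{j>n}\sigma_jv_jv_j^\top$. Then

$$\dot K_2=\sum_{j>n}a_jv_jv_j^\top-pK'-\tfrac12(KK'+K'K).$$

Both $K'$ and the first sum lie between $0$ and $\sigma_nK_2$. Hence $\|\dot K_2\|_F\le C\sigma_n\|K_2\|_F$, and $\|\Sigma_1\|_F\|K_2(t)\|_F\le2\zeta$ for $t\le H$.

Since $\operatorname{tr}Q=n$, $\Psi$ is the sum of $y-1-\log y$ over the eigenvalues $y$ of $Q$. While $\Psi\le1$, these eigenvalues lie in $[1/10,4]$ and $\|Q-I\|_F^2\le C\Psi$. The trace in Lemma 1 is then at most $C\|\Sigma_1\|_F\|K_2\|_F$. Integrating,

$$\Psi(t)+\sum_{j\le n}\Delta_j(t)\le n^{-2}+CH\zeta.$$

For small $c$ the right side is at most $\omega^2$, so $\Psi$ does not reach $1$ before time $H$. Finally, $\sum_{j>n}(M^2)_{jj}=\operatorname{tr}(KK_2)\le C\zeta$, and the squared off-diagonal entries of $M_1$ sum to at most $C\|Q-I\|_F^2$. This proves (3). ∎

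From now on we work on this event, and all times are at most $H$.

## C Proof of Theorem 1

Write $F(t)=k(t)^{-s}+\mathcal E(t)$. By (A.5), $\sqrt\omega\lesssim F(t)$ and $F(t/4)\le CF(t)$.

### C.1 Two preliminary bounds

Let $\mathrm{KL}(x,y)=x\log(x/y)-x+y$, so that $0\le\mathrm{KL}(x,y)\le(x-y)^2/y$. For $\ell^*\in[0,\infty)^d$ put $b^*=\sum_j\ell_j^*$ and

$$D=\sum_j\sigma_j^{-1}\mathrm{KL}(\ell_j^*,\ell_j)+\tfrac\delta2(b-b^*)^2.$$

By (5.1), $\dot D=\sum_j(\ell_j-\ell_j^*)(\tau_j-p-\ell_j-c_j)+p(b-b^*)$. The terms containing $p$ add up to $-2p^2$, and $\sum_j\ell_jc_j=\sum_{i\ne j}M_{ij}^2$. Therefore

$$\dot D=-R+\sum_j(\tau_j-\ell_j^*)(\tau_j-\ell_j)+\sum_j\ell_j^*c_j.\tag{C.1}$$

**Lemma 3.** *Let $t\ge1$, $u_0\le t/2$ and $I\subseteq[n]$. With $\ell_j$ and $p$ evaluated at $u_0$,*

$$R(t)\le\sum_{j\notin I}(\tau_j-\ell_j)^2+\frac4t\sum_{j\in I}\frac{\mathrm{KL}(\tau_j,\ell_j)}{\sigma_j}+\frac{2\delta}t\Big(2p+\sum_{j\in I}(\tau_j-\ell_j)\Big)^2+\sqrt\omega.$$

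*Proof.* Take $\ell_j^*=\tau_j$ on $I$ and $\ell_j^*=\ell_j(u_0)$ off $I$. The middle term of (C.1) is at most $\frac12R+\frac12\sum_j(\tau_j-\ell_j^*)^2$.

For $j\le n$ we have $\ell_j^*/\sigma_j\le CH^{2\beta}$: use $\ell_j\le C$ when $j\le H^2$, and (A.2) otherwise. For $j>n$ we have $\ell_j^*c_j\le2\ell_jc_j$. By Lemma 2, the last term of (C.1) thus integrates to at most $C(H^{2\beta}+H)\omega\le\sqrt\omega/4$.

Integrate (C.1) over $[u_0,t]$, and use that $D\ge0$ and $R$ is nonincreasing. ∎

Taking $u_0=0$ and $I=[N]$, and using $\mathrm{KL}(\tau_j,\ell_j(0))/\sigma_j\le\lambda_jL_1+2\epsilon$, we obtain

$$R(t)\lesssim N^{-s}+\epsilon\sigma_N+\frac1t\Big(L_1\sum_{j\le N}\lambda_j+N\epsilon+\delta S_N^2\Big)+\sqrt\omega\qquad(t\ge1,\ N\le n).\tag{C.2}$$

**Lemma 4.** *We have $b(t)\le\bar b:=2+\operatorname{tr}T$, and $\bar b\le C$ if $\gamma>1$.*

*Proof.* Let $u>0$ maximize $b$ on $[0,t]$. Then $\dot b(u)\ge0$, so $b(u)\le\operatorname{tr}M_u$. Also $\phi_j(u)-\phi_j(w)\le a_j(u-w)$ for $w\le u$. For $j\le r$, (A.1) gives

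$$1/\ell_j(u)\ge e^{-a_ju}/\ell_j(0)+(1-e^{-a_ju})/\tau_j.$$

Hence $\ell_j(u)\le\max\{\ell_j(0),\tau_j\}$. For $j>r$ the same bound follows from (A.2). Sum over $j$. ∎

### C.2 Upper bound for $\gamma<1$

Here $\alpha,\beta<1$ and $\epsilon\le\omega$. If $k=k(t)=1$, the bound $R\le C$ suffices. Otherwise $t\ge1$, $t_k\le Ct$ and $L_1\asymp L_k$. Then (C.2) with $N=k$ gives

$$R(t)\lesssim k^{-s}+\frac{k^{1-\alpha}L_k+\delta k^{2-2\gamma}}t=k^{-s}\Big(1+\frac{t_k}t\Big)\lesssim k^{-s}.$$

### C.3 Upper bound for $\gamma>1$

By (C.2) with a large constant $N$, there is $C_0$ such that $R(u)\le1/12$ for $u\ge C_0t_1$. At such times $b(u)\ge1/2$, by (A.4).

Let $A$ be a large constant, and let $C_A$ denote constants that may also depend on $A$. We claim that

$$R(t)\le CA^{-1/2}R(t/4)+C_AF(t)\qquad\text{for }t\ge C_At_1.\tag{C.3}$$

For $t\le C_At_1$, (A.5) gives $R(t)\le C_AF(t)$. Since $F(t/4)\le CF(t)$, fixing $A$ large and iterating (C.3) proves the upper bound. It remains to prove (C.3).

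**Restart time.** Put $\pi=4\delta\bar b/t$, and let $u_0$ maximize $\pi u-\delta b(u)$ on $[0,t/2]$. The value at $t/2$ is at least $\delta\bar b$, so $u_0\ge t/4$. Hence $b(u_0)\ge1/2$, and

$$\delta\big(b(u_0)-b(w)\big)\le\pi(u_0-w)\qquad\text{for all }w\le u_0.\tag{C.4}$$

Below, $\ell_j$ means $\ell_j(u_0)$. We apply Lemma 3 with $I=\{j\le n:\sigma_j\ell_jt\ge A\}$. Its entropy term is at most $4R(u_0)/A$.

**Bias term.** By Cauchy–Schwarz, this term is at most $2\delta(|I|+2)R(u_0)/t$. At most $(4t/\delta)^{1/\gamma}$ indices satisfy $\tau_jt\ge\delta/4$. Since $\gamma>1$ and $t/\delta\ge C_A$, this number plus $2$ is at most $t/(\delta\sqrt A)$.

By (A.2), every other $j\in I$ satisfies $A\le2\epsilon t\sigma_j^2e^{-\sigma_j\delta/4}$. For $\beta<1$ this is impossible, because $\epsilon t\le1$. For $\beta\ge1$ it forces $j\le\sqrt t$ and $\delta^2\le Ct/A$, so there are at most $Ct/(\delta\sqrt A)$ such indices. The bias term is therefore at most $CA^{-1/2}R(u_0)$.

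**Coordinates outside $I$.** Suppose $j\le n$ and $t_j\le t/A'$, where $A'=11A\bar b$. Then $\pi\le\tau_j/2$ and $a_jt\ge A'L_j$. By (C.4) and Lemma 2, $\phi_j(w)-\phi_j(u_0)\le1-a_j(u_0-w)/2$ for $w\le u_0$. So (A.1) gives

$$\frac1{\ell_j}\le e\Big(\frac{e^{-a_jt/8}}{\ell_j(0)}+\frac2{\tau_j}\Big)\le\frac{11}{\tau_j},$$

and hence $j\in I$. By (A.5), $\sum_{j\notin I}\tau_j^2\le C_Ak(t)^{-s}$.

It remains to bound $\sum_{j\notin I}\ell_j^2$. Indices $j>n$ contribute at most $\omega$. Indices $j\le n$ outside $I$ with $a_jt\ge1$ satisfy $\ell_j\le A\tau_j$. For the rest, (A.2) gives

$$\ell_j\le\min\big\{A/(\sigma_jt),\ 2e\,\epsilon\sigma_je^{-\sigma_j\delta/2}\big\}.$$

If $\beta<1$, their squares sum to at most $C\epsilon\le C\omega$. If $\beta\ge1$, put $\mu=1+\delta+\sqrt{\epsilon t}$. The second bound and the geometric mean of the two bounds give $\ell_j\le C_A\epsilon\min\{\sigma_j,1/\mu\}$. The squares then sum to at most $C_A\epsilon^2\mu^{1/\beta-2}=C_A\mathcal E(t)$.

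Since $R(u_0)\le R(t/4)$, this proves (C.3).

### C.4 Lower bound

Let $N=k(8t)\asymp k(t)$ and $\varrho=\epsilon N^\alpha$. Note that $2N\le n$. Define

$$\chi=2^{1+\alpha}\varrho\,(e+1/\varrho)^{1/4}\exp(-2^{-\beta-2}\sigma_N\delta).$$

We first show that

$$\chi\le1/2\quad\Longrightarrow\quad R(t)\gtrsim N^{-s}.\tag{C.5}$$

We may assume $R(t)\le N^{-s}/12$, so that $b(t)\ge\frac12N^{g-\gamma}\ge\frac12$. Since $t_N\ge8t$, either $a_Nt\le L_N/4$ or $\delta N^g\ge4t$. In the second case $\tau_Nt\le\delta b(t)/2$. In both cases, for $N<j\le2N$,

$$\sigma_j(\tau_jt-\delta b(t))\le L_N/4-\sigma_j\delta/4.$$

Then (A.2) gives $\ell_j(t)\le\chi\tau_j$ for these $j$, which proves (C.5).

If $\delta>8H$, then $N=1$, $F\le2$ and $\chi\le1/2$, so we are done. Assume $\delta\le8H$. Fix a constant $\varrho_0>0$ such that $\varrho\le\varrho_0$ implies $\chi\le1/2$.

**Case $\varrho\le\varrho_0$.** By (C.5), it suffices to show $\mathcal E(t)\lesssim N^{-s}$. This is clear if $\beta<1$ or $N=1$. Otherwise $t\gtrsim N^\nu$ and $\epsilon\lesssim N^{-\alpha}$, so

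$$\mathcal E(t)\le\epsilon^{1+1/(2\beta)}t^{-1+1/(2\beta)}\lesssim N^{-s}.$$

**Case $\varrho>\varrho_0$.** Here $\epsilon>\omega$, so $\beta\ge1$ and $\gamma>1$. Moreover $\mu=1+\delta+\sqrt{\epsilon t}\gtrsim N^\beta$, since either $N=1$ or $\epsilon t\gtrsim N^{2\beta}$.

Let $J=\lceil A\mu^{1/\beta}\rceil$ for a large constant $A$, so that $2J\le n$. For $J<j\le2J$ we have $\sigma_j\mu\le1$. By Lemmas 2 and 4, $\phi_j(u)-\phi_j(t)\le C$ for $u\le t$. Hence (A.1) gives

$$1/\ell_j(t)\le C\big(1/(\epsilon\sigma_j)+\sigma_jt\big)\le C/(\epsilon\sigma_j),$$

with $C$ independent of $A$. Meanwhile $\lambda_j\le CA^{-\alpha}\epsilon$. For large $A$ we get $\ell_j(t)\ge2\tau_j$, and thus

$$R(t)\gtrsim\epsilon^2J^{1-2\beta}\asymp\mathcal E(t).$$

If $\chi\le1/2$, then (C.5) finishes the proof. Otherwise $\sigma_N\delta\le C\varrho$. Since $L_N\le C$ and $t\le t_N$, we also have $\sigma_N^2\epsilon t\le C\varrho(1+\sigma_N\delta)\le C\varrho^2$. Thus $\mu\le C\varrho/\sigma_N$, and

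$$\mathcal E(t)\gtrsim\varrho^{1/\beta}N^{-s}\gtrsim N^{-s}.$$

This completes the proof of Theorem 1. ∎

### C.5 Proofs of the corollaries

In Corollary 1 we have $\epsilon\le\omega$. So $\mathcal E(t)\le\epsilon^2\lesssim k(t)^{-s}$, and $L_j\asymp L$ for $j\le1+H^2$. Inverting $t_j$ gives

$$k(t)\asymp\max\big\{1,\min\{(t/L)^{1/\nu},(t/\delta)^{1/g}\}\big\}.$$

In Corollary 2 we have $L_j\asymp1$. Theorem 1 gives the stated formula with an extra term $t^{-s/\nu}$ inside the minimum. Since $\gamma>\beta$, we have $\frac\gamma{2\gamma-1}<\frac\beta{2\beta-1}$. Consequently $\delta_*\ge\sqrt t$, and the two displayed terms balance at $\delta_*$ with value of order $t^{-q_*}$. The same inequality gives $\nu/s<1/q_*<2\beta/(2\beta-1)$. So the extra term is dominated and the improvement is strict. ∎

## D Proof of Theorem 2

Here $\gamma<1$ and $\epsilon\le\omega$, so $\sum_j\ell_j(0)^2\le C\omega$. Put $\kappa=t/\delta$ and $\Lambda=t\kappa^{-\nu}$. The hypotheses give $\kappa\to\infty$, $\Lambda/L_1\to\infty$ and $\kappa\le H^2$. Constants may now depend on the bound on $\delta$. For $u\in[0,2]$ and $x=j/\kappa$, define

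$$B(u)=\frac{b(ut)}{\kappa^{1-\gamma}},\qquad X(x,u)=\frac{\kappa^\gamma}t\int_0^{ut}\ell_j.$$

**Step 1: The bias is almost nondecreasing.** Let $\pi=\max\{0,-\min_{[0,2t]}p\}$. By (5.1), $\ell_j\le\tau_j+\pi+\ell_j(0)$ on $[0,2t]$. Suppose $\pi>0$. Since $p(0)>0$, at a minimizer of $p$ we have

$$0\ge2\dot p=\sum_j\sigma_j\ell_j(\tau_j+\pi-\ell_j-c_j)+\frac\pi\delta\ge\frac\pi\delta-\sum_j\ell_j\ell_j(0)-\sum_{i\ne j}M_{ij}^2.$$

So $\pi/\delta\le C\sqrt\omega$. In either case, on $[0,2t]$,

$$\dot b\ge-C\sqrt\omega,\qquad \ell_j\le\tau_j+C\sqrt\omega.\tag{D.1}$$

**Step 2: Compactness.** The inequality $-\dot R\ge2\delta\dot b^2$ and Corollary 1 give

$$\int_u^2B'^2\le\tfrac12\kappa^sR(ut)\le Cu^{-s/\nu}.$$

Here $s/\nu<1$ because $\alpha<1$. Cauchy–Schwarz on dyadic intervals gives $B(u)\le Cu^{(1-s/\nu)/2}$ and equicontinuity on $[0,2]$. Pass to a subsequence along which $B\to\bar B$ uniformly. The limit is locally absolutely continuous on $(0,2]$, and nondecreasing by (D.1).

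By Theorem 1 and (A.4), there are constants $c_1,k_0>0$ such that

$$b(t')\ge c_1k(t')^{1-\gamma}\qquad\text{whenever }k(t')\ge k_0.\tag{D.2}$$

Since $k(ut)/\kappa\to u$, this gives $\bar B(u)\ge c_1u^{1-\gamma}$.

**Step 3: The tail.** Let $x_0$ be a large constant, $j>x_0\kappa$, $t'\le2t$ and $k=k(t')\le3\kappa$. We have $t'\le k^\nu L_1+\delta k$. If $k\ge k_0$, then (D.2) gives

$$\sigma_j(\tau_jt'-\delta b(t'))\le(k/j)^\nu L_1\le L_1/2.$$

If $k<k_0$, the left side is again at most $L_1/2$, because $t'\le CL_1$ and $a_j\to0$. Apply (A.2), treating $j\le H^2$ and $j>H^2$ separately. This gives

$$\sum_{j>x_0\kappa}\ell_j(t')\le2\epsilon H^2e^{L_1/2}+2e\le C.\tag{D.3}$$

**Step 4: The limiting equation.** For $j\le x_0\kappa$ we have

$$\phi_j(wt)=\Lambda x^{-\beta}\big(x^{-\gamma}w-B(w)\big)+O(1),\qquad|\log(\sigma_j\ell_j(0)t)|\le CL_1.$$

Laplace's method in (A.3) gives, as $j/\kappa\to x\in(0,x_0)$,

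$$X(j/\kappa,u)\to\bar X(x,u):=\max_{0\le w\le u}\big(x^{-\gamma}w-\bar B(w)\big).$$

The lower bound on $\bar B$ shows that $\bar X=0$ for $x\ge x_0$.

To pass to integrals, note that (A.3) gives $\sigma_j\int_0^{ut}\ell_j\le a_jut+1$. Integrating $\dot\ell_j/\ell_j$ gives $\sigma_j\int_0^{ut}\ell_j\ge a_jut-\sigma_j\delta b(ut)-CL_1$. Therefore

$$|x^{-\gamma}u-X(x,u)|\le C\qquad\text{for }x\le x_0.\tag{D.4}$$

Now integrate $b=\operatorname{tr}M-2\delta\dot b$ over $[0,ut]$ and divide by $t\kappa^{1-\gamma}$. By (D.3), (D.4) and dominated convergence,

$$Y(u):=\int_0^u\bar B=\int_0^\infty\bar X(x,u)\,dx.\tag{D.5}$$

**Step 5: Solving the equation.** For $z>0$ let

$$G(z)=\int_0^\infty(x^{-\gamma}-z)_+dx=\tfrac\gamma{1-\gamma}z^{1-1/\gamma},$$

which is strictly decreasing. Choosing $w\in\{0,u\}$ in $\bar X$ gives $Y(u)\ge uG(\bar B(u)/u)$.

Suppose $\bar B'(u)=z>0$ at some $u\in(0,2)$. For $0<z'<z$ and small $\eta>0$,

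$$\bar X(x,u+\eta)-\bar X(x,u)\le\eta(x^{-\gamma}-z')_+\qquad\text{for all }x.$$

By (D.5), $\bar B(u)\le G(z)$. If $z>\bar B(u)/u$, monotonicity of $\bar B$ would give the contradiction

$$\bar B(u)\le G(z)<G(\bar B(u)/u)\le Y(u)/u\le\bar B(u).$$

So $\bar B(u)/u$ is nonincreasing, and therefore $\bar X(x,u)=(x^{-\gamma}u-\bar B(u))_+$.

Equation (D.5) becomes $Y=uG(Y'/u)$. This is separable: $Y^{\gamma/(1-\gamma)}Y'$ is a constant multiple of $u^{1/(1-\gamma)}$. Since $Y(0)=0$, we get $Y\propto u^{2-\gamma}$, and substitution gives

$$\bar B(u)=x_*^{-\gamma}u^{1-\gamma}.$$

The limit does not depend on the subsequence, so the whole sequence converges.

**Step 6: The risk.** Integrating (C.1) with $\ell^*=0$ gives

$$\int_0^{ut}R=\sum_j\tau_j\Big(\tau_jut-\int_0^{ut}\ell_j\Big)-\frac\delta2b(ut)^2-\sum_j\frac{\ell_j(ut)-\ell_j(0)}{\sigma_j}.$$

We check that the last sum is $o(t\kappa^{-s})$. By (D.1), the indices $j\le x_0\kappa$ contribute $O(\kappa^{1-\alpha})=O(t\kappa^{-s}/\Lambda)$. For the remaining indices, (5.1), (D.1), (D.3) and Lemma 2 bound the time derivative of the sum in absolute value by $C(\kappa^{-\gamma}+|p|)$. By (3.1) and (D.1), this integrates to $O(t\kappa^{-\gamma})$, and $\gamma>s$.

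Divide by $t\kappa^{-s}$, and use (D.3), (D.4) and $r/\kappa\to\infty$. We obtain

$$\int_0^u\kappa^sR(wt)\,dw\to\int_0^\infty x^{-\gamma}\min\{x^{-\gamma}u,\bar B(u)\}\,dx-\frac{\bar B(u)^2}2=x_*^{-s}u^{1-s}\Big(\frac1{1-\gamma}+\frac1s-\frac1{2x_*}\Big).$$

The left side is concave in $u$, because $R$ is nonincreasing. Its derivative at $u=1$ therefore converges to the derivative of the limit. Using $1-s=2(1-\gamma)$,

$$\kappa^sR(t)\to x_*^{-s}\Big(2+\frac{1-s}s-\gamma(2-\gamma)\Big)=x_*^{-s}\Big((1-\gamma)^2+\frac1s\Big).\qquad∎$$
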